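\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vect}{vec}

\title{A short proof of the covariance-based quadratic estimation algorithms under random parameter matrices, time-correlated additive noise and deception attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caballero-\'Aguila and Linares-P\'erez obtained recursive least-squares (LS) quadratic filtering and fixed-point smoothing algorithms for measurements affected by random parameter matrices, first-order autoregressive noise and random deception attacks. We give a short, self-contained proof of their theorem under their hypotheses: a zero-mean signal which, jointly with its Kronecker square, has a separable covariance; non-singular noise transition matrices; finite fourth-order moments; and independence of the sources of uncertainty. The idea is that the state of the filter is the LS estimator of one fixed auxiliary random vector. The filter and the smoother then follow from the same one-step projection formula, applied to that vector and to the signal, respectively. The coefficients are obtained from two elementary covariance rules. With Moore--Penrose inverses, the proof also covers singular innovation covariance matrices, which always occur when the measurements are not scalar.
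\end{abstract}

\section{Introduction}

In non-Gaussian systems, the LS linear estimator can often be improved by also using the Kronecker squares of the observations. This approach goes back at least to De Santis, Germani and Raimondi \cite{DGR} for state-space models. Polynomial estimators that only require covariance information are studied, for example, in \cite{NCHL}. In \cite{CL}, Caballero-\'Aguila and Linares-P\'erez derived a quadratic filter and fixed-point smoother of the latter kind for a model that combines random parameter matrices, time-correlated noise and deception attacks.

Their proof has two laborious parts. {\em (1)} A centered augmented model is built, with several auxiliary noises whose correlations must be examined. {\em (2)} The estimators of the signal, the augmented signal and the augmented noise are expanded in the innovations. Each of the three families of coefficients satisfies an equation containing a sum over the whole past; the families are factorized, and the factors are reassembled into a recursion. The same scheme of expansion and factorization is used in the later paper \cite{CHL}.

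The general form of such recursions is classical. Gevers and Kailath \cite{GK} constructed the innovations representation of a process with a positive definite separable covariance, and expressed the filtered and smoothed estimates of a related process through its state. The matrix counterpart is the recursive Cholesky factorization of a positive definite semiseparable matrix, obtained from an ansatz for the triangular factor in \cite{FM} and treated recently in block form in \cite{PCCKA}. These results leave the covariances of the present model to be found, and their positivity assumption fails for the augmented observations whenever the measurements are not scalar.

Our aim is to prove the whole theorem of \cite[Section 4]{CL} without using any of these results or any lemma of \cite{CL}. The algorithms are due to the authors of \cite{CL}; the contributions of this paper concern the proof.
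{\em (a)} On any finite horizon, the state of the filter is identified as the projection of one fixed random vector. This removes the innovation expansions, the equations over the past and their factorization, and it requires neither an ansatz nor a state-space realization.
{\em (b)} The auxiliary noises and their dynamics are replaced by one covariance rule for sums and one for products.
{\em (c)} The innovation covariance matrices need not be invertible.

The tools are standard. The two covariance rules are instances of Hoeffding's orthogonal decomposition \cite{H} and of the law of total covariance. Representing a prescribed cross-covariance by a random variable is Riesz representation, as used in time series analysis by Parzen \cite{P}. The successive projections of a fixed vector form a wide-sense martingale, a notion applied to linear estimation in \cite{KMP}.

Section 2 describes the observation model. Section 3 formulates the estimation problem and gives the covariances that are needed. The algorithms are stated in Section 4, and Section 5 concludes. Two appendices contain the proofs of the main results.

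\medskip
\emph{Notation.} Equalities between random vectors hold almost surely, and ordinary matrix products are performed before Kronecker products.

\begin{center}\small
\begin{tabular}{ll}
\hline
$M^T$, $M^{+}$ & Transpose and Moore--Penrose inverse\\
$(M\mid N)$, $\Diag(M,N)$ & Block row and block diagonal matrices\\
$\otimes$, $M^{[2]}=M\otimes M$ & Kronecker product and Kronecker square\\
$K$ & Matrix with $K(a\otimes b)=a\otimes b+b\otimes a$ for all $a,b\in\mathbb R^{n_z}$\\
$\delta_{k,s}$, $\vect$ & Kronecker delta and column-stacking operator\\
$\overline a=E[a]$ & Mean of a random vector or matrix\\
$\Sigma^a_{k,s}$, $\Sigma^a_k$ & $\Cov[a_k,a_s]$ and $\Cov[a_k]=\Cov[a_k,a_k]$\\
\hline
\end{tabular}
\end{center}

\section{Observation model}

We work with the model of \cite{CL}. The signal $x_k\in\mathbb R^{n_x}$, the measurements $z_k\in\mathbb R^{n_z}$ and the received observations $y_k$ are related by
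\begin{equation}\label{model}
z_k=H_kx_k+v_k,\qquad v_k=D_{k-1}v_{k-1}+u_{k-1},\qquad y_k=(1-\lambda_k)z_k+\lambda_kw_k,\qquad k\ge1,
\end{equation}
where the $D_k$ are known non-singular matrices. When $\lambda_k=1$, an attack replaces the measurement by the noise $w_k$. All the variables have finite fourth-order moments, and the following hypotheses are in force.

\begin{itemize}
\item[\em(H1)] The signal has zero mean and, for $s\le k$,
\begin{align*}
\Cov[x_k,x_s]&=A_kB_s^T, & \Cov[x_k,x_s^{[2]}]&=A_{1,k}B_{1,s}^T,\\
\Cov[x_k^{[2]},x_s]&=A_{2,k}B_{2,s}^T, & \Cov[x_k^{[2]},x_s^{[2]}]&=\breve A_k\breve B_s^T,
\end{align*}
with known factors whose sizes do not depend on time.
\item[\em(H2)] The random matrices $H_k$, $k\ge1$, are independent, and the joint moments of their entries are known up to order four.
\item[\em(H3)] The vector $v_0$ has zero mean and known moments up to order four.
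\item[\em(H4)] Each of $\{u_k\}_{k\ge0}$ and $\{w_k\}_{k\ge1}$ is white, with zero mean and known moments up to order four.
\item[\em(H5)] The $\lambda_k$, $k\ge1$, are independent Bernoulli variables with known means $\overline\lambda_k$.
\item[\em(H6)] The six objects $\{x_k\}$, $\{H_k\}$, $v_0$, $\{u_k\}$, $\{w_k\}$ and $\{\lambda_k\}$ are mutually independent.
\end{itemize}

\begin{remark}
A white sequence is understood as a sequence of independent vectors. More than uncorrelatedness is also used in \cite{CL}, where the squares $w_k^{[2]}$ must be uncorrelated too. It would suffice that the joint moments of $\{u_k\}$ and of $\{w_k\}$ up to order four be those of independent sequences, since the means and covariances of $x_k$, $y_k$ and $y_k^{[2]}$ involve no other moments of these noises.
\end{remark}

\section{Least-squares quadratic estimation}

For a vector $a$, write $q(a)=\binom{a}{a^{[2]}}$. The augmented vectors are
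\[
\mathcal X_k=q(x_k),\quad \mathcal V_k=q(v_k),\quad \mathcal Z_k=q(z_k),\quad \mathcal W_k=q(w_k),\quad \mathcal Y_k=q(y_k),
\]
and the centered augmented observation is $\mathbf y_k=\mathcal Y_k-\overline{\mathcal Y}_k$. Let $\mathcal O_k\subset L^2$ be the span of the components of $\mathbf y_1,\dots,\mathbf y_k$, with $\mathcal O_0=\{0\}$. Let $P_k$ be the orthogonal projection onto $\mathcal O_k$, applied to vectors componentwise.

The LS quadratic estimator $\widehat x_{k/l}$ is the best mean-square approximation of $x_k$ by an affine function of $y_1,y_1^{[2]},\dots,y_l,y_l^{[2]}$. Since $x_k$ has zero mean, this estimator and its error covariance are
\begin{equation}\label{pyth}
\widehat x_{k/l}=P_lx_k,\qquad \widehat\Sigma_{k/l}=\Cov[x_k-P_lx_k]=A_kB_k^T-\Cov[P_lx_k].
\end{equation}

\subsection{Covariance rules for the augmented vectors}

Put $J=\binom{0}{K}$, with $n_z$ zero rows. For $a,b\in\mathbb R^{n_z}$,
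\begin{equation}\label{expand}
q(a+b)=q(a)+q(b)+J(a\otimes b).
\end{equation}
Moreover, $q(H_kx_k)=\mathcal H_k\mathcal X_k$ and $q(D_kv_k)=\mathcal D_k\mathcal V_k$, where
\[
\mathcal H_k=\Diag\big(H_k,H_k^{[2]}\big),\qquad \mathcal D_k=\Diag\big(D_k,D_k^{[2]}\big).
\]
If $a$ has zero mean, then $E[q(a)]=\binom{0}{\vect\Cov[a]}$; this gives $\overline{\mathcal X}_k$, $\overline{\mathcal V}_k$ and $\overline{\mathcal W}_k$.

\begin{lemma}\label{rules}
(a) Let $a,a',b,b'$ be zero-mean random vectors in $\mathbb R^{n_z}$ with finite fourth-order moments, and let $(a,a')$ be independent of $(b,b')$. Then
\begin{equation}\label{sum}
\begin{split}
\Cov[q(a+b),q(a'+b')]={}&\Cov[q(a),q(a')]+\Cov[q(b),q(b')]\\
&+J\big(\Cov[a,a']\otimes\Cov[b,b']\big)J^T.
\end{split}
\end{equation}
(b) Let the pair of random matrices $(M,N)$ be independent of the pair of random vectors $(a,b)$, all of them square integrable. Then
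\begin{equation}\label{prod}
\Cov[Ma,Nb]=E\big[M\Cov[a,b]N^T\big]+\Cov[M\overline a,N\overline b].
\end{equation}
\end{lemma}

\begin{proof}
(a) Expand both arguments by \eqref{expand}. Functions of different pairs are uncorrelated. The vectors $a\otimes b$ and $a'\otimes b'$ have zero conditional mean given either pair, so they are uncorrelated with $q(a),q(a'),q(b),q(b')$. Finally, $E[(a\otimes b)(a'\otimes b')^T]=E[aa'^T]\otimes E[bb'^T]$.

(b) Write $Ma=M(a-\overline a)+M\overline a$ and $Nb=N(b-\overline b)+N\overline b$. The first summands have zero conditional mean given $(M,N)$, and their conditional cross-covariance is $M\Cov[a,b]N^T$. The second summands are functions of $(M,N)$.
\end{proof}

\subsection{Second-order statistical properties of the augmented observations}

We now introduce the coefficients of the algorithms. Hypothesis (H1) says that $\Sigma^{\mathcal X}_{k,s}=\mathbb A_k\mathbb B_s^T$ for $s\le k$, where
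\[
\mathbb A_k=\begin{pmatrix}A_k&A_{1,k}&0&0\\0&0&A_{2,k}&\breve A_k\end{pmatrix},\qquad
\mathbb B_k=\begin{pmatrix}B_k&0&B_{2,k}&0\\0&B_{1,k}&0&\breve B_k\end{pmatrix}.
\]
Let $\breve{\mathbb A}_k$ and $\breve{\mathbb B}_k$ be the first block rows of these matrices. As in \cite{CL}, put
\begin{align*}
\mathbf D_k&=D_{k-1}\cdots D_0, & \mathbf F_k&=(\mathbf D_k^{-1}\Sigma^v_k)^T, & \Delta_k&=\big(J(\overline H_kA_k\otimes\mathbf D_k)\mid\mathbb D_k\big),\\
\mathbb D_k&=\mathcal D_{k-1}\cdots\mathcal D_0, & \mathbb F_k&=(\mathbb D_k^{-1}\Sigma^{\mathcal V}_k)^T, & \Upsilon_k&=\big(J(\overline H_kB_k\otimes\mathbf F_k)\mid\mathbb F_k\big).
\end{align*}
We abbreviate the following four matrices, which have the same number of columns:
\begin{equation}\label{LR}
\begin{aligned}
L_k&=(1-\overline\lambda_k)\big(\overline{\mathcal H}_k\mathbb A_k\mid\Delta_k\big), &\qquad L^x_k&=\big(\breve{\mathbb A}_k\mid0\big),\\
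R_k&=(1-\overline\lambda_k)\big(\overline{\mathcal H}_k\mathbb B_k\mid\Upsilon_k\big), & R^x_k&=\big(\breve{\mathbb B}_k\mid0\big).
\end{aligned}
\end{equation}

\begin{proposition}\label{cov}
For the model \eqref{model} under (H1)--(H6), the following properties hold.
\begin{itemize}
\item[(a)] The matrices $\Sigma^{\mathcal V}_k$, whose upper left blocks are $\Sigma^v_k$, are obtained from $\Sigma^{\mathcal V}_0=\Cov[q(v_0)]$ by
\[
\Sigma^{\mathcal V}_{k+1}=\mathcal D_k\Sigma^{\mathcal V}_k\mathcal D_k^T+\Cov[q(u_k)]+J\big(D_k\Sigma^v_kD_k^T\otimes\Sigma^u_k\big)J^T,\qquad k\ge0.
\]
\item[(b)] With $\mathbf g_k=\overline{\mathcal H}_k\overline{\mathcal X}_k+\overline{\mathcal V}_k-\overline{\mathcal W}_k$ and $\widetilde H_k=H_k-\overline H_k$, we have $\overline{\mathcal Y}_k=\overline{\mathcal W}_k+(1-\overline\lambda_k)\mathbf g_k$ and
\begin{align*}
\Sigma^{\mathbf y}_k&=(1-\overline\lambda_k)\Sigma^{\mathcal Z}_k+\overline\lambda_k\Sigma^{\mathcal W}_k+\overline\lambda_k(1-\overline\lambda_k)\mathbf g_k\mathbf g_k^T,\\
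\Sigma^{\mathcal Z}_k&=E\big[\mathcal H_k\mathbb A_k\mathbb B_k^T\mathcal H_k^T\big]+\Delta_k\Upsilon_k^T+\Omega_k,
\end{align*}
where $\Omega_k=\Cov[\mathcal H_k\overline{\mathcal X}_k]+J\big(E[\widetilde H_kA_kB_k^T\widetilde H_k^T]\otimes\mathbf D_k\mathbf F_k^T\big)J^T$.
\item[(c)] The remaining covariances factorize as
\begin{equation}\label{sep}
E[\mathbf y_k\mathbf y_s^T]=L_kR_s^T,\quad s<k;\qquad\quad
E[x_k\mathbf y_s^T]=\begin{cases}L^x_kR_s^T,&s\le k,\\ R^x_kL_s^T,&s\ge k.\end{cases}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{Quadratic estimation algorithms}

\begin{theorem}\label{main}
Consider the model \eqref{model} under (H1)--(H6), with the coefficients \eqref{LR} and with $\Sigma^{\mathbf y}_k$ given by Proposition \ref{cov}. Starting from $\mathbf e_0=0$ and $\mathbf T_0=0$, define for $k\ge1$
\begin{gather}
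\mu_k=\mathbf y_k-L_k\mathbf e_{k-1},\qquad \Pi_k=\Sigma^{\mathbf y}_k-L_k\mathbf T_{k-1}L_k^T,\label{innov}\\
\Psi_k=(R_k-L_k\mathbf T_{k-1})^T,\label{psi}\\
\mathbf e_k=\mathbf e_{k-1}+\Psi_k\Pi_k^+\mu_k,\qquad \mathbf T_k=\mathbf T_{k-1}+\Psi_k\Pi_k^+\Psi_k^T.\label{state}
\end{gather}
Then $\mu_k$ is the innovation $\mathbf y_k-P_{k-1}\mathbf y_k$, and $\Pi_k$ is its covariance. The LS quadratic filter and its error covariance are
\begin{equation}\label{filter}
\widehat x_{k/k}=L^x_k\mathbf e_k,\qquad \widehat\Sigma_{k/k}=A_kB_k^T-L^x_k\mathbf T_k(L^x_k)^T.
\end{equation}
For fixed $k\ge1$ and all $l>k$, the LS quadratic smoothers and their error covariances satisfy
\begin{equation}\label{smoother}
\widehat x_{k/l}=\widehat x_{k/l-1}+S_{k,l}\Pi_l^+\mu_l,\qquad
\widehat\Sigma_{k/l}=\widehat\Sigma_{k/l-1}-S_{k,l}\Pi_l^+S_{k,l}^T,
\end{equation}
where
\begin{gather}
S_{k,l}=(R^x_k-\mathbf M_{k,l-1})L_l^T,\label{S}\\
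\mathbf M_{k,l}=\mathbf M_{k,l-1}+S_{k,l}\Pi_l^+\Psi_l^T,\qquad \mathbf M_{k,k}=L^x_k\mathbf T_k.\label{M}
\end{gather}
\end{theorem}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{remark}
Substituting \eqref{LR} and $l=k+N$ gives all the formulas of the theorem in \cite[Section 4]{CL}, with $\Pi_k^+$ in place of $\Pi_k^{-1}$. The two statements agree whenever the inverses exist. If $n_z\ge2$, they never exist: $y_k^{[2]}$ has repeated components, hence so does $\mu_k$, and $\Pi_k$ has equal rows.
\end{remark}

\begin{remark}
Our $\Omega_k$ is the matrix denoted by both $\Sigma^{\mathbf v^{**}}_k$ and $\Sigma^{\ddot{\mathbf v}}_k$ in the arXiv version of \cite{CL}. When comparing coefficients, note that the last factor $\widetilde H_k$ in that matrix should be transposed there, that the operator $\vect$ in the formula for $\Sigma^{\mathbf u}_k$ should be deleted, and that $\overline H_k^{[2]}$ stands for $E[H_k^{[2]}]$.
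\end{remark}

\subsection{Computational procedure}\label{procedure}

\begin{itemize}
\item[\em1)] Obtain $\Sigma^{\mathcal V}_k$, the matrices \eqref{LR}, $\overline{\mathcal Y}_k$ and $\Sigma^{\mathbf y}_k$ from Proposition \ref{cov}.
\item[\em2)] Given $\mathbf e_{k-1}$, $\mathbf T_{k-1}$ and the new observation, evaluate \eqref{innov}, \eqref{psi}, \eqref{state} and \eqref{filter}, in this order.
\item[\em3)] For smoothing at time $k$, start from $\mathbf M_{k,k}$ and evaluate \eqref{S}, \eqref{smoother} and \eqref{M} for $l=k+1,k+2,\dots$
\end{itemize}
In particular, the recursions determine all their variables uniquely.

\section{Conclusion}

Under the hypotheses of \cite{CL}, the quadratic filter and the fixed-point smoother both amount to updating the projection of a fixed random vector. The observation model enters this argument only through the factorizations \eqref{sep} and the matrices $\Sigma^x_k$ and $\Sigma^{\mathbf y}_k$, and no rank condition is needed. Thus, for any other model whose covariances have the form \eqref{sep}, only Proposition \ref{cov} has to be redone.

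\appendix

\section{Proof of Proposition \ref{cov}}\label{appA}

\emph{Noise.} Rule \eqref{sum} with $a=a'=D_kv_k$ and $b=b'=u_k$ gives (a). Taking instead $a'=v_s$ and $b'=0$, with $s\le k$, gives $\Sigma^{\mathcal V}_{k+1,s}=\mathcal D_k\Sigma^{\mathcal V}_{k,s}$. Hence $\Sigma^{\mathcal V}_{k,s}=\mathbb D_k\mathbb F_s^T$ for $s\le k$, and the upper left block of this identity is $\Sigma^v_{k,s}=\mathbf D_k\mathbf F_s^T$.

\medskip\noindent
\emph{Measurements.} Let $s\le k$. By \eqref{prod}, (H1) and (H2),
\begin{align*}
\Cov[\mathcal H_k\mathcal X_k,\mathcal H_s\mathcal X_s]&=E\big[\mathcal H_k\mathbb A_k\mathbb B_s^T\mathcal H_s^T\big]+\delta_{k,s}\Cov[\mathcal H_k\overline{\mathcal X}_k],\\
\Cov[H_kx_k,H_sx_s]&=\overline H_kA_kB_s^T\overline H_s^T+\delta_{k,s}E\big[\widetilde H_kA_kB_k^T\widetilde H_k^T\big].
\end{align*}
Insert these in \eqref{sum}, applied to the pairs $(H_kx_k,H_sx_s)$ and $(v_k,v_s)$. Since
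\[
J\big(\overline H_kA_kB_s^T\overline H_s^T\otimes\mathbf D_k\mathbf F_s^T\big)J^T+\mathbb D_k\mathbb F_s^T=\Delta_k\Upsilon_s^T
\]
by the mixed-product property of $\otimes$, the result is
\begin{equation}\label{covZ}
\Sigma^{\mathcal Z}_{k,s}=E\big[\mathcal H_k\mathbb A_k\mathbb B_s^T\mathcal H_s^T\big]+\Delta_k\Upsilon_s^T+\delta_{k,s}\Omega_k.
\end{equation}

\medskip\noindent
\emph{Attacks.} From $\lambda_k\in\{0,1\}$ and \eqref{expand},
\begin{equation}\label{Y}
\mathcal Y_k=\big((1-\lambda_k)I\mid\lambda_kI\big)\binom{\mathcal Z_k}{\mathcal W_k},\qquad
\mathcal Z_k=\mathcal H_k\mathcal X_k+\mathcal V_k+J(H_kx_k\otimes v_k).
\end{equation}
The last term has zero mean, so $\overline{\mathcal Z}_k-\overline{\mathcal W}_k=\mathbf g_k$, and the formula for $\overline{\mathcal Y}_k$ follows. The processes $\mathcal Z$ and $\mathcal W$ are independent, so \eqref{prod} yields
\[
\Sigma^{\mathbf y}_{k,s}=E[(1-\lambda_k)(1-\lambda_s)]\,\Sigma^{\mathcal Z}_{k,s}+E[\lambda_k\lambda_s]\,\Sigma^{\mathcal W}_{k,s}+\Cov[\lambda_k,\lambda_s]\,\mathbf g_k\mathbf g_s^T.
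\]
For $s=k$, this and \eqref{covZ} give (b). For $s<k$, independence in time makes the last two terms vanish and turns the first into
\[
(1-\overline\lambda_k)(1-\overline\lambda_s)\big(\overline{\mathcal H}_k\mathbb A_k\mathbb B_s^T\overline{\mathcal H}_s^T+\Delta_k\Upsilon_s^T\big)=L_kR_s^T.
\]

\medskip\noindent
\emph{Signal.} By \eqref{Y} and (H6), the conditional mean of $\mathbf y_s$ given the whole signal process is $(1-\overline\lambda_s)\overline{\mathcal H}_s(\mathcal X_s-\overline{\mathcal X}_s)$. Therefore
\[
E[x_k\mathbf y_s^T]=(1-\overline\lambda_s)\Cov[x_k,\mathcal X_s]\,\overline{\mathcal H}_s^T.
\]
Here $\Cov[x_k,\mathcal X_s]$ is the first block row of $\Sigma^{\mathcal X}_{k,s}$. It equals $\breve{\mathbb A}_k\mathbb B_s^T$ if $s\le k$ and $\breve{\mathbb B}_k\mathbb A_s^T$ if $s\ge k$, which completes (c). \qed

\section{Proof of Theorem \ref{main}}\label{appB}

Fix a horizon $n$. We define the variables of the theorem by means of projections and show that they satisfy \eqref{innov}--\eqref{M} up to time $n$. This suffices, because $n$ is arbitrary and the recursions have only one solution (Section \ref{procedure}).

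\medskip\noindent
$\bullet$ \emph{One-step projection formula.}
Let $\mu_k=\mathbf y_k-P_{k-1}\mathbf y_k$ and $\Pi_k=\Cov[\mu_k]$. Write $\Pi_k=U\Lambda U^T$, where $U^TU=I$ and $\Lambda$ is the diagonal matrix of positive eigenvalues. Put $Q_k=U\Lambda^{-1/2}$ (with no columns if $\Pi_k=0$), so that $Q_kQ_k^T=\Pi_k^+$. Since $c^T\mu_k=0$ for $c\in\ker\Pi_k$, the components of $Q_k^T\mu_k$ are an orthonormal basis of the orthogonal complement of $\mathcal O_{k-1}$ in $\mathcal O_k$. Hence, for any square-integrable vector $a$ and any matrix $S$ with $SQ_k=E[a\mu_k^T]Q_k$,
\begin{equation}\label{update}
P_ka=P_{k-1}a+S\Pi_k^+\mu_k,\qquad \Cov[P_ka]=\Cov[P_{k-1}a]+S\Pi_k^+S^T.
\end{equation}

\medskip\noindent
$\bullet$ \emph{The auxiliary vector.}
The components of $Q_s^T\mathbf y_s$ and $Q_s^T\mu_s$ differ by elements of $\mathcal O_{s-1}$. So, for every $k$, the components of $Q_1^T\mathbf y_1,\dots,Q_k^T\mathbf y_k$ are a basis of $\mathcal O_k$. Inner products with a basis can be prescribed freely, because its Gram matrix is invertible. There is therefore a random vector $\theta$, with components in $\mathcal O_n$, such that
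\begin{equation}\label{theta}
E[\theta\,\mathbf y_s^T]\,Q_s=R_s^TQ_s,\qquad 1\le s\le n.
\end{equation}
Define $\mathbf e_k=P_k\theta$ and $\mathbf T_k=\Cov[\mathbf e_k]=E[\theta\,\mathbf e_k^T]$. Then $\mathbf e_0=0$ and $\mathbf T_0=0$.

\medskip\noindent
$\bullet$ \emph{Filtering formulas.}
Comparing \eqref{sep} with \eqref{theta}, we see that $\mathbf y_k-L_k\theta$ is orthogonal to the above basis of $\mathcal O_{k-1}$, and $x_k-L^x_k\theta$ to that of $\mathcal O_k$. Thus
\[
P_{k-1}\mathbf y_k=L_k\mathbf e_{k-1},\qquad P_kx_k=L^x_k\mathbf e_k.
\]
Together with Pythagoras' theorem, these identities give \eqref{innov} and \eqref{filter}. By \eqref{innov} and \eqref{theta},
\[
E[\theta\mu_k^T]\,Q_k=(R_k^T-\mathbf T_{k-1}L_k^T)\,Q_k=\Psi_kQ_k,
\]
with $\Psi_k$ as in \eqref{psi}. So \eqref{state} is \eqref{update} for $a=\theta$.

\medskip\noindent
$\bullet$ \emph{Fixed-point smoothing formulas.}
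Define $S_{k,l}=E[x_k\mu_l^T]$ and $\mathbf M_{k,l}=E[x_k\mathbf e_l^T]$, and let $k<l\le n$. In view of \eqref{pyth}, formula \eqref{smoother} is \eqref{update} at time $l$ for $a=x_k$. By \eqref{innov} and \eqref{sep},
\[
S_{k,l}=E[x_k\mathbf y_l^T]-\mathbf M_{k,l-1}L_l^T=(R^x_k-\mathbf M_{k,l-1})L_l^T,
\]
which is \eqref{S}. Taking the covariance of $x_k$ with both sides of the recursion \eqref{state} for $\mathbf e_l$ gives the recursion in \eqref{M}. Its initial value is $\mathbf M_{k,k}=E[(P_kx_k)\mathbf e_k^T]=L^x_k\mathbf T_k$. \qed

\end{document}
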